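# A HADAMARD BOUND FOR LINEAR PRICES IN TOTALLY UNIMODULAR MARKETS WITH SEVERAL GOODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear prices clear every feasible demand if the market participants solve totally unimodular integer programs and are coupled through one variable each. We determine how much of this guarantee survives under richer coupling. Suppose that the feasible sets are bounded, that there are $k$ clearing constraints, and that the integer coefficients of each participant in each of them have absolute sum at most $\Delta$. We prove that at least a share $(\Delta\sqrt k)^{-k}$ of the feasible demands admit a competitive equilibrium. This constant is best possible if and only if a Hadamard matrix of order $k$ exists. For every $k$ we construct markets whose share tends to $1/(\Delta^k h_k)$, where $h_k$ is the largest determinant of a $\pm1$ matrix of order $k$. This is the exact worst case whenever $h_k\ge\frac{\pi}{4}k^{k/2}$.

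*Key words and phrases.* Competitive equilibrium, Total unimodularity, Hadamard matrices, Mixed subdivisions, Solid angles.

## 1. INTRODUCTION

When market participants take integral decisions, one demand may be cleared by linear prices while a neighboring demand is not. Such prices exist exactly if the convexified allocation problem has an integral optimal solution (Bikhchandani and Mamer 1997; Harks 2019; Hümbs, Martin, and Schewe 2022).

Hümbs, Martin, and Schewe (2022, Theorem 3) deduce that every feasible demand can be cleared if the participants are totally unimodular and each contributes one variable to a single clearing constraint. They also give matrices showing that their argument breaks down after adding a second clearing constraint or a second coupled variable per participant. In their experiments on Scarf's example they measure existence by counting the integral demands that admit an equilibrium. This suggests a quantitative question about their theorem: which share of the demands is still guaranteed to clear under the two extensions?

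Two lines of earlier work bear on this question. Danilov, Koshevoy, and Murota (2001) and Baldwin and Klemperer (2019) show that all demands clear if the directions in which the participants change their supply form a unimodular system. Baldwin and Klemperer also explain how a determinant larger than one produces demands without equilibrium, and our examples use this mechanism. The second line bounds the distance from a given demand to one that clears (Starr 1969; Murota and Tamura 2023; Nguyen and Vohra 2024). Such bounds imply a positive share, but they miss the correct value by a factor exponential in the number of goods. We know of no earlier sharp bound for two or more goods.

We consider bounded totally unimodular participants, $k$ clearing constraints, and integer coupling coefficients of absolute sum at most $\Delta$ per participant and constraint. The worst-case share $\rho(k,\Delta)$ of clearing demands is shown to satisfy

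$$
\frac{1}{\Delta^k\max\{h_k,\frac{\pi}{4}k^{k/2}\}}\;\le\;\rho(k,\Delta)\;\le\;\frac{1}{\Delta^k h_k}.
$$

The lower bound holds for all costs and any number of participants. For $k=\Delta=1$ it is the theorem of Hümbs, Martin, and Schewe for bounded participants. The two bounds agree at every Hadamard order, so that, for instance, $\rho(24,1)=24^{-12}$. For markets whose range of demands grows in all directions, $\pi/4$ can asymptotically be replaced by $3/8$.

Section 2 proves the lower bounds by counting equilibria through solid angles. Section 3 gives the examples and the resulting exact values.

## 2. EXISTENCE OF LINEAR PRICES FOR A SHARE OF THE DEMANDS

The aim of this section is to prove Theorems 1 and 2. Given prices $\lambda\in\mathbb R^k$, participant $n\in\{1,\dots,N\}$ solves

$$
\max\ \lambda^\top C_ny_n-c_n^\top y_n\quad\text{s.t.}\quad A_ny_n=b_n,\quad y_n\ge0,\quad y_n\in\mathbb Z^{m_n}. \tag{1}
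$$

The market clears at the demand $d\in\mathbb Z^k$ if

$$
\sum_{n=1}^N C_ny_n=d. \tag{2}
$$

**Definition 1** ($(k,\Delta)$-market). *Let $k$ and $\Delta$ be positive integers. The data above form a $(k,\Delta)$-market if, for every $n$,*

- *$A_n$ is totally unimodular and $b_n$ is integral,*
- *$Q_n=\{y\ge0: A_ny=b_n\}$ is nonempty and bounded, and*
- *$C_n$ is an integer matrix with $k$ rows, each of $\ell_1$-norm at most $\Delta$.*

Let $Y_n=Q_n\cap\mathbb Z^{m_n}$. Then $Q_n=\operatorname{conv}Y_n$ (Hoffman and Kruskal 1956), so each participant is given in complete linear description. If $C_n$ selects $k$ production variables, then $\Delta=1$.

**Definition 2** (Share). *A demand is feasible if (2) holds for some $y_n\in Y_n$. It admits a competitive equilibrium if (2) holds for optimal solutions of (1) at some common $\lambda$. We denote these sets of demands by $D_{\rm feas}$ and $D_{\rm eq}$ and call $|D_{\rm eq}|/|D_{\rm feas}|$ the share of the market. The infimum of the share over all $(k,\Delta)$-markets is $\rho(k,\Delta)$.*

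Put $P=\sum_n C_nQ_n$, so that $D_{\rm eq}\subseteq D_{\rm feas}\subseteq P\cap\mathbb Z^k$. We use the following consequence of linear programming duality (Hümbs, Martin, and Schewe 2022, Theorem 1): a demand $d$ lies in $D_{\rm eq}$ if and only if

$$
\min\Big\{\sum_n c_n^\top y_n:\ y_n\in Q_n,\ \sum_n C_ny_n=d\Big\} \tag{3}
$$

has an integral optimal solution.

Let $h_k$ be the largest determinant of a $k\times k$ matrix with entries $\pm1$. By multilinearity, $h_k$ also bounds the absolute determinant of every matrix with entries in $[-1,1]$. Hadamard (1893) showed that $h_k\le k^{k/2}$. Equality holds exactly if there is a $\pm1$ matrix of order $k$ with orthogonal columns, called a Hadamard matrix.

**Theorem 1.** *Every $(k,\Delta)$-market satisfies*

$$
|P\cap\mathbb Z^k|\le\Delta^k\max\{h_k,\tfrac{\pi}{4}k^{k/2}\}\,|D_{\rm eq}|.
$$

*In particular, its share is at least $(\Delta\sqrt k)^{-k}$.*

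**Theorem 2.** *If the polytope $P$ of a $(k,\Delta)$-market contains a Euclidean ball of radius $R>0$, then*

$$
|P\cap\mathbb Z^k|\le\Big(1+\frac{\sqrt k}{2R}\Big)^k\Delta^k\max\{h_k,\tfrac38k^{k/2}\}\,|D_{\rm eq}|.
$$

For comparison, let $\Delta=1$. The Shapley–Folkman argument, in the form given by Murota and Tamura (2023), places every point of $P$ within Euclidean distance $k/2$ of $D_{\rm eq}$. Counting the integer points in a ball of that radius gives a share of at least $((\sqrt{\pi e/2}+o(1))\sqrt k)^{-k}$. Theorem 1 removes the factor $(\pi e/2)^{k/2}\approx2.07^k$.

The proofs rest on three lemmas. The first cuts $P$ into simple pieces whose vertices admit equilibria. It combines fine mixed subdivisions (Huber and Sturmfels 1995) with the decomposition argument of Baum and Trotter (1978).

We call a polytope $F\subseteq\mathbb R^k$ a *block* if it is a translate of $\sigma_1+\dots+\sigma_r$, where

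- each $\sigma_i$ is a simplex of dimension $d_i\ge1$ with all edge vectors in $[-\Delta,\Delta]^k$, and
- $\dim F=d_1+\dots+d_r$.

A point is a block with $r=0$.

**Lemma 1.** *The polytope $P$ has a polyhedral subdivision whose cells are blocks and whose vertices lie in $D_{\rm eq}$.*

*Proof.* For $y\in Y_n$ define the perturbed cost

$$
w_n(y)=c_n^\top y+\varepsilon\|y\|_2^2+\delta_n(y),\qquad|\delta_n(y)|<\varepsilon/2,
$$

where $\varepsilon>0$ and then the numbers $\delta_n(y)$ are chosen below. Let $Y_n(\lambda)$ be the set of maximizers of $\lambda^\top C_ny-w_n(y)$ over $Y_n$. The polytopes

$$
F(\lambda)=\sum_n\operatorname{conv}\,C_nY_n(\lambda),\qquad\lambda\in\mathbb R^k,
$$

are the projections of the lower faces of $\sum_n\operatorname{conv}\{(C_ny,w_n(y)):y\in Y_n\}$. Hence they form a polyhedral subdivision of $P$.

First we treat the vertices. Suppose that an integral profile $(y_1,\dots,y_N)$ is not optimal in (3) for its own total supply. Then some convex combination of integral profiles has the same supply and strictly smaller cost. There are finitely many profiles, so for sufficiently small $\varepsilon$ all these strict inequalities persist for the perturbed costs. Such a profile therefore cannot satisfy $y_n\in Y_n(\lambda)$ for all $n$. It follows that every vertex of the subdivision lies in $D_{\rm eq}$.

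Next we treat the dimensions. Fix $y_n^0\in Y_n(\lambda)$ for each $n$. Every $y\in Y_n(\lambda)\setminus\{y_n^0\}$ satisfies

$$
w_n(y)-w_n(y_n^0)=\lambda^\top C_n(y-y_n^0).
$$

A linear dependence among the vectors $C_n(y-y_n^0)$, taken over all such $n$ and $y$, thus forces a nontrivial affine equation on $\delta$. Only finitely many dependent families of this form exist. We fix one dependence for each and choose $\delta$ to violate all resulting equations. The summands of every $F(\lambda)$ are then simplices whose dimensions add up.

Finally we bound the edges. Suppose that $y,y'\in Y_n(\lambda)$ differ by at least $2$ in some coordinate. The polytope

$$
Q_n\cap\{z:\lfloor(y+y')/2\rfloor\le z\le\lceil(y+y')/2\rceil\}
$$

is nonempty, so by total unimodularity it contains an integral point $z$. It also contains $z'=y+y'-z$, and

$$
\|z\|_2^2+\|z'\|_2^2\le\|y\|_2^2+\|y'\|_2^2-2.
$$

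As $|\delta_n|<\varepsilon/2$, the points $z,z'$ have a larger total perturbed profit than $y,y'$, a contradiction. Hence $\|y-y'\|_\infty\le1$ and $\|C_n(y-y')\|_\infty\le\Delta$. $\square$

The second lemma bounds $|D_{\rm eq}|$ and $|P\cap\mathbb Z^k|$ by sums over the same cells. Each vertex distributes one full solid angle among the cells around it. The part of this angle that lies outside $P$ will pay for the integer points near the boundary.

For a polytope $F$, let $\operatorname{lin}F$ be the linear space parallel to its affine hull and let $\operatorname{vol}F$ be its volume in that dimension. The angle of $F$ at a vertex $v$ is the standard Gaussian measure of $\operatorname{cone}(F-v)$ in $\operatorname{lin}F$. We write $\alpha(F)$ for the sum of the angles at all vertices. For a point, $\operatorname{vol}F=\alpha(F)=1$. The volume of the $j$-dimensional unit ball is $\kappa_j$. The sequence $\kappa_j2^{-j}$ is nonincreasing, and equals $\pi/4$ for $j=2$ and $\pi^2/32<3/8$ for $j=4$.

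Fix the subdivision of Lemma 1. Let $\mathcal C$ consist of the cells $F$ that have the same dimension as the smallest face of $P$ containing them. For $F\in\mathcal C$, let $K_F$ be the outer normal cone of that face and let $\gamma(F)$ be its standard Gaussian measure in $(\operatorname{lin}F)^\perp$. With $j=k-\dim F$, put

$$
\mu(F)=\begin{cases}1,& j=0,\\ \|u\|_1,& j=1,\ u\text{ a unit normal of }F,\\ \kappa_j2^{-j}k^{j/2},& j\ge2.\end{cases}
$$

For $j=0$ we have $\gamma(F)=1$.

**Lemma 2.** *We have*

$$
\sum_{F\in\mathcal C}\gamma(F)\,\alpha(F)\le|D_{\rm eq}| \tag{4}
$$

*and*

$$
|P\cap\mathbb Z^k|\le\operatorname{vol}\big(P+[-\tfrac12,\tfrac12]^k\big)\le\sum_{F\in\mathcal C}\gamma(F)\,\mu(F)\operatorname{vol}F. \tag{5}
$$

*Proof.* We first show that the sets $F+K_F$, $F\in\mathcal C$, tile $\mathbb R^k$. For $x\in\mathbb R^k$, the nearest point $y\in P$ lies in the relative interior of a face $G$, and $x-y$ lies in the normal cone of $G$. The cells of dimension $\dim G$ inside $G$ cover $G$. Hence $x\in F+K_F$ for some $F\in\mathcal C$. If $x$ is interior to $F+K_F$, then $y$ lies in the relative interior of $F$, which determines $F$. So the interiors are disjoint.

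Let $v$ be a vertex of the subdivision. If $v\in F$, the tangent cone of $F+K_F$ at $v$ is the orthogonal sum $\operatorname{cone}(F-v)+K_F$. Its Gaussian measure is $\gamma(F)$ times the angle of $F$ at $v$. These cones have disjoint interiors, so their measures sum to at most one. Summing over $v$ proves (4).

The first inequality in (5) holds because unit cubes around distinct integer points have disjoint interiors. For the second, let $x=p+z$ with $p\in P$ and $\|z\|_\infty\le\frac12$. Write $x=y+\nu$ with $y\in F$ and $\nu\in K_F$. Then

$$
\|\nu\|_2^2=\nu^\top(p-y)+\nu^\top z\le\tfrac12\|\nu\|_1. \tag{6}
$$

This gives $\|\nu\|_2\le\sqrt k/2$ in general and $\|\nu\|_2\le\|u\|_1/2$ if $j=1$. The vectors $\nu\in K_F$ satisfying (6) therefore have $j$-dimensional volume at most $\gamma(F)\mu(F)$. Multiplying by $\operatorname{vol}F$ and summing proves (5). $\square$

It remains to compare the volume of a block with its angle sum. For parallelotopes, part (a) below follows from Hadamard's inequality. Counting by angles and averaging over the orders of the vertices is the method of Coxeter, Few, and Rogers (1959) for coverings by spheres. We apply the averaging to each summand of a block separately, which makes the summands orthogonal as well as regular.

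**Lemma 3.** *Let $F$ be a block of dimension $m$ with summands of dimensions $d_1,\dots,d_r$. Put $\theta_1=1$, $\theta_2=1/\sqrt3$ and $\theta_d=3/8$ for $d\ge3$.*

(a) *We have $\operatorname{vol}F/\alpha(F)\le\theta_{d_1}\cdots\theta_{d_r}(\Delta\sqrt k)^m$.*

(b) *If all summands are segments, except for at most one triangle, then $\operatorname{vol}F/\alpha(F)$ is the volume of a parallelotope spanned by $m$ vectors in $[-\Delta,\Delta]^k\cap\operatorname{lin}F$.*

*Proof.* Let $v_{i0},\dots,v_{id_i}$ be the vertices of $\sigma_i$. Put

$$
T_i=\Big\{t_i\in\mathbb R^{d_i+1}:\sum_a t_{ia}=0\Big\},\qquad T=T_1\times\dots\times T_r,\qquad Lt=\sum_{i,a}t_{ia}v_{ia}.
$$

The map $L:T\to\operatorname{lin}F$ is an isomorphism. Up to translation, it sends the product $S$ of the standard simplices to $F$.

Let $\Omega\subseteq T$ be the set of all $t$ such that each $t_i$ has exactly one negative entry. Up to a null set, $\Omega$ is the disjoint union of the vertex cones of $S$. Thus $\alpha(F)$ is the Gaussian measure of $L\Omega$.

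For (b), suppose first that all summands are segments. Then $\Omega=T$ up to a null set, so $\alpha(F)=1$ and $F$ is the required parallelotope. If one summand is a triangle, then $\Omega$ and $-\Omega$ partition $T$ up to a null set, so $\alpha(F)=\frac12$. In this case $F$ has half the volume of the parallelotope spanned by its edges at one vertex.

For (a), a change of variables gives

$$
\frac{\alpha(F)}{\operatorname{vol}F}=\frac{(2\pi)^{-m/2}}{\operatorname{vol}S}\int_\Omega e^{-q(t)/2}\,dt,\qquad q(t)=\|Lt\|_2^2, \tag{7}
$$

because the determinant of $L$ cancels. Permuting the entries of each $t_i$ separately preserves $\Omega$ and the measure on $T$. Let $\bar q$ be the average of $q$ over all these permutations. By convexity of the exponential function, replacing $q$ by $\bar q$ does not increase the integral in (7).

The terms of $q$ that involve two different summands average to zero, since the permutations of $t_i$ have mean zero. Within one summand, $\sum_a t_{ia}=0$ implies

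$$
\Big\|\sum_a t_{ia}v_{ia}\Big\|_2^2=-\sum_{a<b}t_{ia}t_{ib}\|v_{ia}-v_{ib}\|_2^2 .
$$

Averaging replaces each squared edge length of $\sigma_i$ by the mean squared edge length $\ell_i^2$. Hence $\bar q$ is the form that belongs to an orthogonal product of regular simplices $\bar\sigma_i$ with edge lengths $\ell_i$. Volumes and angle sums multiply in orthogonal products. Applying (7) to this product yields

$$
\frac{\operatorname{vol}F}{\alpha(F)}\le\prod_{i=1}^r\frac{\operatorname{vol}\bar\sigma_i}{\alpha(\bar\sigma_i)}. \tag{8}
$$

We now estimate one factor, dropping the index $i$. In each coordinate, the $d+1$ vertices of $\sigma$ lie in an interval of length $\Delta$. By convexity, the sum of their squared pairwise differences is largest when all lie at the endpoints. Therefore

$$
\ell^2\le k\Delta^2\,\frac{\lfloor(d+1)^2/4\rfloor}{\binom{d+1}{2}}. \tag{9}
$$

Measure lengths in units of $\Delta\sqrt k$. We show that the factor is at most $\theta_d$.

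- For $d=1$, the length is at most $1$ and the angle sum is $1$.
- For $d=2$, we have $\ell^2\le\frac23$. The area is at most $1/(2\sqrt3)$ and the angle sum is $\frac12$.
- For $d=3$, we have $\ell^2\le\frac23$. The volume is $\ell^3/(6\sqrt2)\le1/(9\sqrt3)<0.065$. The angle sum is $(3\arccos\frac13-\pi)/\pi>0.175$. The quotient is below $3/8$.
- For $d\ge4$, the circumradius $\varrho$ of $\bar\sigma$ satisfies $\varrho^2=\ell^2d/(2d+2)\le\frac14$. Place the center at the origin and write a point of $\bar\sigma$ as a convex combination $x=\sum_a\beta_a\bar v_a$ of the vertices. Then $\sum_a\beta_a\|x-\bar v_a\|_2^2=\varrho^2-\|x\|_2^2$, so $x$ is within distance $\frac12$ of a vertex. Hence $\operatorname{vol}\bar\sigma\le\kappa_d2^{-d}\alpha(\bar\sigma)\le\frac38\alpha(\bar\sigma)$.

Together with (8), this proves (a). $\square$

*Proof of Theorem 1.* By Lemma 2, it suffices to show that every $F\in\mathcal C$ satisfies

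$$
\mu(F)\,\frac{\operatorname{vol}F}{\alpha(F)}\le\Delta^k\max\{h_k,\tfrac{\pi}{4}k^{k/2}\}. \tag{10}
$$

Let $j=k-\dim F$. If $j\ge2$, then $\mu(F)\le\frac{\pi}{4}k^{j/2}$, and Lemma 3(a) gives (10).

Suppose that $j\le1$ and Lemma 3(b) applies. For $j=0$, the left side of (10) is the absolute determinant of $k$ vectors in $[-\Delta,\Delta]^k$. For $j=1$, append the sign vector of $u$ to the $k-1$ vectors from Lemma 3(b). Its component along $u$ is $\|u\|_1=\mu(F)$, so the left side is again such a determinant. In both cases it is at most $\Delta^kh_k$.

In the remaining case, $j\le1$ and $F$ has two triangles or a summand of dimension at least three. Then $\prod_i\theta_{d_i}\le3/8$. Since $\mu(F)\le k^{j/2}$, the left side of (10) is at most $\frac38\Delta^kk^{k/2}$. $\square$

*Proof of Theorem 2.* The last two cases above show that every $k$-dimensional cell satisfies

$$
\operatorname{vol}F\le\Delta^k\max\{h_k,\tfrac38k^{k/2}\}\,\alpha(F).
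$$

Summing and using (4) gives $\operatorname{vol}P\le\Delta^k\max\{h_k,\frac38k^{k/2}\}|D_{\rm eq}|$. A translate of $\frac{\sqrt k}{2R}P$ contains $[-\frac12,\frac12]^k$. The first inequality in (5) therefore gives $|P\cap\mathbb Z^k|\le(1+\frac{\sqrt k}{2R})^k\operatorname{vol}P$. $\square$

## 3. MARKETS FOR WHICH FEW DEMANDS CLEAR

We now show how far these guarantees can be improved. In the following example, cheap participants can only supply the points of a sparse lattice. Small expensive participants make the demands in between feasible, but cannot make them clear.

**Example 1** (Shifting production). Let $H\in\{0,\pm1\}^{k\times k}$ be invertible and let $M$ be a positive integer. There are $2k$ participants, and all variables are nonnegative integers.

Participant $n\le k$ has zero costs and variables $x,\bar x$. For each good $i$ with $H_{in}\ne0$, it also has variables $p_{i1},\dots,p_{i\Delta}$ and supplies their sum. Its constraints are

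$$
x+\bar x=M,\qquad p_{ia}+\bar x=M\ \text{ if }H_{in}=1,\qquad p_{ia}+x=M\ \text{ if }H_{in}=-1.
$$

Raising $x$ thus shifts production from one set of goods to another.

Participant $k+i$ supplies $z$ units of good $i$ at cost $z$, subject to $z+\bar z=k\Delta$.

Each constraint matrix is the edge–node incidence matrix of a tree, so it is a totally unimodular $0/1$ matrix. The example is therefore a $(k,\Delta)$-market.

**Lemma 4.** *As $M\to\infty$, the share of the market in Example 1 tends to $1/(\Delta^k|\det H|)$, and the inradius of $P$ tends to infinity.*

*Proof.* The first $k$ participants jointly supply $o+\Delta H\xi$, where $o$ is an integer vector and $\xi$ collects their variables $x$. Put $Z=o+\Delta H[0,M]^k$. Then $P=Z+[0,k\Delta]^k$, which proves the claim on the inradius. Both $P$ and every translate of $Z$ contain

$$
\Delta^k|\det H|\,M^k+O(M^{k-1}) \tag{11}
$$

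integer points.

Let $d=o+\Delta H\xi+\frac{k\Delta}{2}\mathbf 1$ be integral, with $\xi\in[0,M]^k$. Rounding $\xi$ to a nearest integer vector changes each coordinate of $\Delta H\xi$ by at most $k\Delta/2$. The remaining demand is integral and lies in $[0,k\Delta]^k$, so the last $k$ participants can supply it. Hence $|D_{\rm feas}|$ is also of the form (11).

For $d\in Z$, the optimal value of (3) is zero. Such a demand admits an equilibrium only if the first $k$ participants can supply it on their own, and then it does admit one. Thus exactly $(M+1)^k$ points of $Z$ lie in $D_{\rm eq}$. By (11), only $O(M^{k-1})$ integer points of $P$ lie outside $Z$. So $|D_{\rm eq}|=M^k+O(M^{k-1})$. $\square$

**Corollary 1.** *For all $k$ and $\Delta$ we have $\rho(k,\Delta)\le1/(\Delta^kh_k)$, with equality whenever $h_k\ge\frac{\pi}{4}k^{k/2}$. Moreover, $\rho(k,\Delta)=(\Delta\sqrt k)^{-k}$ if and only if a Hadamard matrix of order $k$ exists.*

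*Proof.* Apply Lemma 4 with $|\det H|=h_k$ and compare with Theorem 1. This proves the first statement, which includes the case $h_k=k^{k/2}$. If there is no Hadamard matrix of order $k$, the maximum in Theorem 1 is smaller than $k^{k/2}$, so $\rho(k,\Delta)>(\Delta\sqrt k)^{-k}$. $\square$

In particular, $\rho(1,2)=\rho(2,1)=\frac12$. Under either of the two smallest extensions considered by Hümbs, Martin, and Schewe, half of the feasible demands still clear, and no larger share can be promised.

The Hadamard conjecture is equivalent to the statement that $\rho(k,1)=k^{-k/2}$ for every multiple $k$ of four. Unconditionally, $h_k=k^{k/2}e^{-o(k)}$ (Brent and Osborn 2013), and hence $\rho(k,\Delta)=(\Delta\sqrt k)^{-k}e^{o(k)}$.

Corollary 1 also settles infinitely many odd orders. For an odd prime power $q$ and $k=2q^2+2q+1$, Brouwer (1983) gives $h_k\ge\sqrt{2k-1}\,(k-1)^{(k-1)/2}$, which exceeds $\frac{\pi}{4}k^{k/2}$. For small $k$ we obtain the following values.

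**Corollary 2.** *For $k=1,\dots,5$, the values of $\rho(k,1)$ are $1,\frac12,\frac14,\frac1{16},\frac1{48}$.*

*Proof.* The classical values of $h_k$ are $1,2,4,16,48$, so Corollary 1 applies unless $k=3$. For $k=3$, the estimates in the proof of Theorem 1 bound the left side of (10) by $4$ if $j\le1$. For $j=3$ it equals $\pi\sqrt3/2<4$.

For $j=2$, the cell is a segment with edge vector in $\{0,\pm1\}^3$. If its length is at most $\sqrt2$, the left side is at most $3\sqrt2\,\pi/4<4$. Otherwise we may assume that the edge vector is $(1,1,1)$. In any normal vector $\nu$, one entry then carries half of $\|\nu\|_1$, so $\|\nu\|_1^2\le\frac83\|\nu\|_2^2$. By (6), we may replace $\mu(F)$ by $2\pi/3$ in (5), and $2\sqrt3\,\pi/3<4$. $\square$

We call a sequence of $(k,\Delta)$-markets *wide* if the inradius of $P$ tends to infinity. Theorem 2 and Lemma 4 immediately give the next statement.

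**Corollary 3.** *Suppose that $h_k\ge\frac38k^{k/2}$. Along every wide sequence of $(k,\Delta)$-markets, the lower limit of the share is at least $1/(\Delta^kh_k)$, and some wide sequence attains this value.*

The computations reported by Brent and Osborn (2013) give $h_k\ge\frac12k^{k/2}$ for all $k\le120$, so Corollary 3 applies throughout this range.

## 4. CONCLUSION

With several clearing constraints or several coupled variables, bounded totally unimodular participants still guarantee linear prices for a share $(\Delta\sqrt k)^{-k}$ of the feasible demands. This guarantee cannot be improved at any Hadamard order, and for general $k$ it can be improved by at most a factor $e^{o(k)}$.

We have not proved that $\rho(k,\Delta)=1/(\Delta^kh_k)$ for every $k$. For $\Delta=1$ the first case we leave open is $k=6$, where our bounds read $160\le1/\rho(6,1)<170$.
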